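\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\Rot}{\mathcal R}

\title{Uniform Global Attitude Synchronization on $SO(3)$ under Directed Switching and Delays Is Possible Exactly on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study attitude synchronization of heterogeneous rigid bodies on a connected undirected graph whose edges carry bounded delays and can fail in either direction. The active links are only required to be uniformly jointly rooted, which suffices for linear consensus on every graph. We prove that deterministic feedback from relative attitudes and angular velocities can synchronize all initial attitudes, uniformly in the switching signal, if and only if the graph is a tree. If the root is known to lie in a given set of agents, the exact condition is the absence of a triangle minor rooted in that set. These equivalences hold for every positive delay bound and every sufficiently long connectivity window, with no dwell time imposed. When the condition fails, every such controller, whatever its memory, leaves a worst-case error of at least $120^\circ$ at arbitrarily late times from at least a quarter of all initial attitudes. Absolute attitude measurements do not restore uniform synchronization unless unwinding is accepted. When the condition holds, we give explicit hybrid schemes for labelled agents that know the graph and start from a prescribed memory. The first is globally exponentially convergent. The second uses absolute attitudes instead of angular velocities and converges exponentially on each bounded set of initial velocities. With a common clock, a periodic version of the first scheme tolerates measurement noise and corrupted memory.
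\end{abstract}

\section{Introduction}
In attitude synchronization, a group of rigid bodies has to reach a common orientation through exchanges between neighbors. The topology of $SO(3)$ rules out global stabilization by continuous time-invariant feedback \cite{BB}, and hybrid feedback is the established remedy. It gives global synchronization with unit quaternions \cite{MSSAT}. Boughellaba, Berkane and Tayebi \cite{BBT} achieved the same directly on $SO(3)$, for heterogeneous bodies, with and without angular velocity measurements. Their design has since been carried over to $SE(3)$ \cite{Lin}. All these results assume a fixed undirected tree and no delay. The paper \cite{BBT} ends by asking for schemes that tolerate changing and delayed communication, and more general, directed or switching graphs are still listed as future work in \cite{Lin,ABT}.

In a vector space the answer is classical. Linear consensus converges exponentially, uniformly in the switching signal and despite bounded delays, provided that the links active in each time window contain a rooted spanning tree \cite{Moreau,RB,BHOT}. The root may change from one window to the next, and cycles are harmless. On $SO(3)$, the results for switching graphs in \cite{Igarashi,Thunberg} restrict the initial attitudes. Schemes with auxiliary Euclidean variables converge outside an exceptional set that depends on the signal, and randomized schemes converge with probability one \cite{SS1,SS2}. The obstructions in \cite{SS2,Markdahl,ST} concern particular consensus laws, so they leave open whether a better hybrid controller could handle every graph.

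In this paper we show that no deterministic controller can, and we determine exactly which undirected graphs admit a solution. The contributions are the following.
\begin{enumerate}[1)]
\item Under the classical connectivity condition, with any positive delay bound, a long enough window and no dwell time, uniform global synchronization from relative measurements is possible if and only if the graph is a tree. The acyclicity assumed in \cite{BBT} thus becomes necessary. This is a special case of Theorem~\ref{thm:main}, which treats any set of possible roots.
\item The obstruction (Theorem~\ref{thm:no}) covers all deterministic controllers based on relative measurements, and all those based on absolute measurements that do not unwind. If every agent is a possible root and the graph has a cycle of length at least six, it persists without delay and under arbitrarily slow switching.
\item Whenever the graph condition holds, explicit hybrid schemes converge exponentially from all initial attitudes, with or without angular velocity measurements (Theorems~\ref{thm:gyro}--\ref{thm:robust}). Unlike the schemes in \cite{BBT}, they use agent labels, knowledge of the graph, and either a prescribed initial memory or a common clock.
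\end{enumerate}

The obstruction borrows from distributed computing. We use the immediate snapshot schedules of \cite{BG} and the standard pairing of such schedules \cite{AR}, which underlie the impossibility of wait-free agreement on spaces with holes \cite{HS,HR,AER}. The closest result of that kind is that wait-free edge gathering is solvable exactly on trees \cite{ACFR}. The tree there is the space of \emph{values}, every process can read every other, and the outputs must satisfy a validity condition. Here the value space is always $SO(3)$ and the condition concerns the \emph{communication} graph. For relative measurements no validity condition is needed, since rotational symmetry produces the contradiction.

Sections~\ref{s:pre} and~\ref{s:prob} set up the problem and Section~\ref{s:main} states its solution. Section~\ref{s:no} gives the obstruction and Section~\ref{s:yes} the controllers. The longer proofs are in the appendices.

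\section{Preliminaries}\label{s:pre}
\subsection{Notation}
We write $[x]^\times y=x\times y$, and $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell^1$ norms. The rotation angle $\vartheta(R,R')\in[0,\pi]$ of $R^\top R'$ is a bi-invariant metric on $SO(3)$. For a finite family $F$ of rotations, $\Delta(F):=\max_{k,l}\vartheta(F_k,F_l)$. For each $R$ we fix a logarithm $\mathrm{Log}\,R$ of least norm and set $R^s:=\exp(s\,\mathrm{Log}\,R)$.

The unit quaternions form the group $\mathbb S^3$, with identity $1$. A quaternion $(\eta,\epsilon)$ has scalar part $\eta$ and vector part $\epsilon$. The covering homomorphism is $\Rot:\mathbb S^3\to SO(3)$, and $\pm q$ are the two \emph{lifts} of $\Rot(q)$. Left multiplication preserves the inner product, and
\begin{equation}\label{eq:half}
|\langle q,q'\rangle|=\cos\tfrac12\vartheta(\Rot(q),\Rot(q')).
\end{equation}
A continuous lift of a solution of $\dot R=R[\omega]^\times$ satisfies
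\begin{equation}\label{eq:quat}
\dot\eta=-\tfrac12\epsilon^\top\omega,\qquad
\dot\epsilon=\tfrac12(\eta I_3+[\epsilon]^\times)\omega .
\end{equation}

\subsection{Graph Theory}
Throughout, $\G=(\V,\mathcal E)$ is a connected undirected graph on $N\ge2$ agents. A set of agents is \emph{connected} if it induces a connected subgraph. Each edge $\{i,j\}$ carries two \emph{links}, $j\to i$ and $i\to j$. A set of links is \emph{rooted at} $r$ if it contains a directed path from $r$ to every other agent. We fix a nonempty set $\mathcal L\subseteq\V$ of \emph{possible roots}.

\begin{dfn}
An \emph{$\mathcal L$-triangle} is a partition of $\V$ into three connected sets $\V_1,\V_2,\V_3$, such that each meets $\mathcal L$ and any two are joined by an edge.
\end{dfn}

This is a $K_3$ minor rooted in $\mathcal L$, in the sense of \cite{WL}.

\section{Problem Statement}\label{s:prob}
Agent $i$ has attitude $R_i\in SO(3)$, angular velocity $\omega_i$, inertia $J_i=J_i^\top>0$ and control torque $\tau_i$, with
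\begin{equation}\label{eq:dyn}
\dot R_i=R_i[\omega_i]^\times,\qquad
J_i\dot\omega_i=-[\omega_i]^\times J_i\omega_i+\tau_i .
\end{equation}
Let $R=(R_i)_{i\in\V}$ and $\omega=(\omega_i)_{i\in\V}$, and put
\[
\Delta(t):=\Delta(R(t)),\qquad X(t):=\Delta(t)+\|\omega(t)\|.
\]

A \emph{signal} $\sigma$ specifies, for each $t\ge0$, the set $\mathcal N_i(t)$ of neighbors $j$ whose link $j\to i$ is active. It also specifies the time $s_{ij}(t)\in[t-\bar d,t]$ at which the data arriving on that link were emitted. The sets $\mathcal N_i$ are piecewise constant, the functions $s_{ij}$ are nondecreasing, and both are right-continuous.

Given $T\ge T_a>0$ and $\bar d\ge0$, the class $\Sigma(\mathcal L)$ consists of the signals with the following property: \emph{for every $t\ge0$, the links that are active for a total time of at least $T_a$ in $[t,t+T]$ are rooted at some member of $\mathcal L$.} The choice $\mathcal L=\V$ gives the classical condition of uniform joint rootedness.

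At time $t$, agent $i$ knows $t$, $\omega_i(t)$ and $\mathcal N_i(t)$. For each $j\in\mathcal N_i(t)$, with $s=s_{ij}(t)$, it obtains the message emitted by $j$ at time $s$ and the relative attitude
\begin{equation}\label{eq:meas}
R_i(t)^\top R_j(s).
\end{equation}
The agent can compute \eqref{eq:meas} from a time-stamped measurement of $R_i(s)^\top R_j(s)$ by integrating $\omega_i$. For $s<0$ we set $R_j(s):=R_j(0)$, and the message depends only on the initial data available to $j$. A sender learns whether its messages arrived only through messages that it later receives.

A \emph{relative protocol} gives each agent a deterministic causal rule that turns these data into a torque and an outgoing message. In an \emph{absolute protocol}, agent $i$ also measures $R_i(t)$. The rules may differ between agents and may depend on $\G$, $\mathcal L$, $T$, $T_a$, $\bar d$ and all the inertias. They need not be continuous, and memory and message size are unrestricted. We assume that each agent has a unique response, defined for all $t\ge 0$, to given incoming data. For a hybrid controller with several solutions, one fixes an initial controller state and a local rule for choosing among them.

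\begin{dfn}\label{def:sync}
A protocol \emph{synchronizes uniformly} on a class $\Sigma$ of signals if, for $\omega(0)=0$ and every $R(0)$,
\[
\lim_{t\to\infty}\ \sup_{\sigma\in\Sigma}\Delta(t)=0 .
\]
It is \emph{free of unwinding} on $\Sigma$ if there is $\rho>0$ such that $\omega(0)=0$ and $\Delta(0)\le\rho$ imply $\vartheta(R_i(t),R_i(0))\le\pi/4$ for all $i$, $t$ and $\sigma\in\Sigma$.
\end{dfn}

The second property is imposed only on absolute protocols. Without it, each agent could ignore the network and steer to $I_3$.

\textbf{\textit{Problem}}: Find all pairs $(\G,\mathcal L)$ for which uniform synchronization on $\Sigma(\mathcal L)$ is possible, and construct a protocol for each of them.

\section{A Necessary and Sufficient Graph Condition}\label{s:main}
\begin{thm}\label{thm:main}
Let $\bar d>0$ and $T\ge3T_a>0$. The following statements are equivalent.
\begin{enumerate}[a)]
\item $\G$ has no $\mathcal L$-triangle.
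\item Some relative protocol synchronizes uniformly on $\Sigma(\mathcal L)$.
\item Some absolute protocol synchronizes uniformly and is free of unwinding on $\Sigma(\mathcal L)$.
\item There are a finite-dimensional hybrid relative protocol and constants $c,\lambda>0$ such that, for all $R(0)$, $\omega(0)$ and $\sigma\in\Sigma(\mathcal L)$, some constant $R^*\in SO(3)$ satisfies
\begin{equation}\label{eq:exp}
\vartheta(R_i(t),R^*)+\|\omega_i(t)\|\le c\,e^{-\lambda t}X(0)
\end{equation}
for all $i\in\V$ and $t\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:gyro} below shows that a) implies d). For $\omega(0)=0$, \eqref{eq:exp} gives uniform synchronization and $\vartheta(R_i(t),R_i(0))\le2c\Delta(0)$. Hence d) implies b) and c).

Suppose that a) fails, and take the family $\Sigma_0$ of Theorem~\ref{thm:no}, case~(A), with $h=\bar d$. In each window of length $T$, one of its three spanning trees is active for a total time of at least $T/3\ge T_a$. Thus $\Sigma_0\subseteq\Sigma(\mathcal L)$, and items i) and ii) of that theorem exclude b) and c).
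\end{proof}

\begin{cor}\label{cor}
Let $\bar d>0$ and $T\ge3T_a>0$.
\begin{enumerate}[i)]
\item For $\mathcal L=\V$, statements b)--d) hold if and only if $\G$ is a tree.
\item If $|\mathcal L|\le2$, they hold on every connected graph. If $\G$ has no cut vertex, they hold only when $|\mathcal L|\le2$.
\item On every connected graph, d) holds for the subclass of $\Sigma(\V)$ in which the two links of each edge switch together.
\end{enumerate}
\end{cor}
\begin{proof}
A $\V$-triangle yields a cycle. Conversely, cut a cycle into three nonempty paths and add the remaining agents one at a time, each to a part adjacent to it. This proves i). An $\mathcal L$-triangle needs three possible roots, and Appendix~\ref{app:tree} shows that three suffice when there is no cut vertex. This proves ii). The signals in iii) belong to $\Sigma(\{r\})$ for any fixed agent $r$.
\end{proof}

\begin{rmk}
Adding an edge to a tree can make the problem unsolvable. The agents cannot simply ignore the new edge, because the connectivity condition may be met only through it.
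\end{rmk}

\section{An Obstruction That Hybrid Feedback Cannot Remove}\label{s:no}
Fix any $h>0$, and call the intervals $[kh,(k+1)h)$ \emph{slots}. In each of the following two cases, Appendix~\ref{app:no} constructs a family $\Sigma_0$ of signals whose active links are constant on each slot.
\begin{enumerate}[(A)]
\item $\G$ has an $\mathcal L$-triangle. All delays equal $h$. At every instant, the active links contain one of three fixed spanning trees, each rooted in $\mathcal L$.
\item A cycle of $\G$ passes through three members of $\mathcal L$, no two of them consecutive on it. All delays are zero, and $\Sigma_0\subseteq\Sigma(\mathcal L)$ for $T_a=h$ and $T=4h$.
\end{enumerate}
For $\mathcal L=\V$, case (B) covers every graph with a cycle of length at least six.

\begin{thm}\label{thm:no}
Assume (A) or (B), and fix a protocol and $\omega(0)$. Let $\mathcal B$ be the set of $R(0)$ for which there are times $t_k\to\infty$ and signals $\sigma_k\in\Sigma_0$ with $\Delta(t_k)\ge2\pi/3$ under $\sigma_k$.
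\begin{enumerate}[i)]
\item If the protocol is relative, then $\mathcal B$ has outer measure at least $1/4$ for the Haar probability on $SO(3)^N$.
\item If the protocol is absolute and free of unwinding on $\Sigma_0$, and $\omega(0)=0$, then $\mathcal B\ne\emptyset$.
\item Let $\varrho(t)$ be any quantity determined by the closed-loop solution up to time $t$. Suppose that, for some $\delta>0$ and all $\sigma\in\Sigma_0$, $\varrho(t_0)<\delta$ implies $\Delta(t)<2\pi/3$ for all $t\ge t_0$. Then for each $R(0)\in\mathcal B$ a single signal in $\Sigma_0$ keeps $\varrho(t)\ge\delta$ for all $t\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:no}.
\end{proof}

\begin{rmk}
In item iii), take for $\varrho$ the distance from the full closed-loop state, including memories and delayed data, to a set of synchronized states. If that set is Lyapunov stable, uniformly in the signal and the initial time, then some signal prevents convergence to it from each point of $\mathcal B$. Global asymptotic stability under arbitrary admissible switching is therefore impossible even when uniform convergence is not requested. For relative protocols, discarding a fixed null set of initial attitudes does not help. The theorem does not apply to randomized protocols.
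\end{rmk}

\section{Distributed Hybrid Feedback under Switching and Delays}\label{s:yes}
From now on $\G$ has no $\mathcal L$-triangle. The agents run linear consensus on a vector of weights, and each of them steers to the corresponding weighted mean of the initial attitudes. The mean has to be Lipschitz in the weights for all attitudes. It also has to be computable by an agent that has heard from only part of the network.

\subsection{A Weighted Mean on $SO(3)$}
\begin{lem}\label{lem:tree}
If $\G$ has no $\mathcal L$-triangle, there are a set $\U$ with $\mathcal L\subseteq\U\subseteq\V$ and a tree $\mathcal T$ on $\U$ with the following property. For every connected set $S$ of $\G$, the set $S\cap\U$ is empty or connected in $\mathcal T$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

The lemma is a variant of the description of rooted $K_3$ minors in \cite{WL}. The edges of $\mathcal T$ need not be edges of $\G$. If $\G$ is a tree, one can take $\mathcal T=\G$.

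Label the agents so that $\U=\{1,\dots,n\}$ and each $k\in\U\setminus\{1\}$ has a parent $p(k)<k$ in $\mathcal T$. For a probability vector $w\in\mathbb R^n$, let $m_k(w)$ be the total weight of $k$ and its descendants. For $F\in SO(3)^n$ define
\begin{equation}\label{eq:mean}
\M(w,F):=F_1\prod_{k=2}^n\big(F_{p(k)}^\top F_k\big)^{m_k(w)},
\end{equation}
where $k$ increases from left to right. On a path, this is the cumulative form used for quaternion splines \cite{KKS}.

\begin{lem}\label{lem:mean}
The map \eqref{eq:mean} has the following properties.
\begin{enumerate}[i)]
\item $\M(w,(OF_l)_l)=O\M(w,F)$ for every $O\in SO(3)$.
\item If $w$ is supported in a connected set $S$ of $\mathcal T$, then $\M(w,F)$ depends on $F$ only through $(F_l)_{l\in S}$. It equals $F_l$ when $S=\{l\}$.
\item $\vartheta(\M(w,F),\M(w',F))\le n\Delta(F)\|w-w'\|_1$.
\end{enumerate}
\end{lem}
\begin{proof}
Item i) is immediate. For ii), let $l=\min S$. Every $k\in S\setminus\{l\}$ has $p(k)\in S$. For any other $k\ge2$, the set $S$ lies on one side of the edge $\{p(k),k\}$. Then $m_k(w)=1$ if $k$ is $l$ or an ancestor of $l$, and $m_k(w)=0$ otherwise. The factors of the first kind have $k\le l$ and telescope to $F_1^\top F_l$. Hence
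\[
\M(w,F)=F_l\prod_{k\in S\setminus\{l\}}\big(F_{p(k)}^\top F_k\big)^{m_k(w)}.
\]
For iii), change the exponents one at a time. Use bi-invariance, $\vartheta(R^s,R^{s'})\le|s-s'|\vartheta(I_3,R)$ and $|m_k(w)-m_k(w')|\le\|w-w'\|_1$.
\end{proof}

\subsection{Synchronization with Velocity Measurements}
Agent $i$ maintains a rotation $P_i$, a table of rotations $(C_{il})_{l\in S_i}$ with $S_i\subseteq\U$, and a vector $w_i\in\mathbb R^n$. These three objects form its message. The first obeys
\begin{equation}\label{eq:P}
\dot P_i=P_i[\omega_i]^\times,\qquad P_i(0)=I_3,
\end{equation}
so that $P_i=R_i(0)^\top R_i$.

An agent $i\in\U$ starts with $S_i=\{i\}$, $C_{ii}=I_3$ and $w_i$ equal to the $i$th basis vector. Every other agent starts with $S_i=\emptyset$ and $w_i=0$. Suppose that a message emitted by $j$ at time $s$ reaches $i$ at time $t$ and contains an index $l\notin S_i$. Agent $i$ then adds $l$ to $S_i$ and stores
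\begin{equation}\label{eq:table}
C_{il}:=P_i(t)\big(R_i(t)^\top R_j(s)\big)P_j(s)^\top C_{jl}.
\end{equation}
By induction, $C_{il}=R_i(0)^\top R_l(0)$. The weights flow according to
\begin{equation}\label{eq:w}
\dot w_i(t)=k_w\sum_{j\in\mathcal N_i(t)}\big(w_j(s_{ij}(t))-w_i(t)\big).
\end{equation}

Let $t_i$ be the first time at which $\|w_i(t)\|_1\ge e^{-t}$, so that $t_i=0$ for $i\in\U$. With $\bar w_i:=w_i/\|w_i\|_1$, the reference for $P_i$ is
\begin{equation}\label{eq:D}
D_i(t):=\begin{cases}I_3,&t<t_i,\\
\M\big(\bar w_i(t),(C_{il})_l\big),&t\ge t_i,\end{cases}
\end{equation}
where missing table entries are replaced by $I_3$.

The reference is tracked with the quaternion hysteresis of \cite{MST}. Let $\xi_i=(\eta_i,\epsilon_i)$ be a lift of $D_i^\top P_i$ with $\xi_i(0)=1$. At time $t_i$ it moves to a nearest lift of the new value. Otherwise it varies continuously, apart from the \emph{flips}
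\begin{equation}\label{eq:flip}
\xi_i^+=-\xi_i\qquad\text{when }\eta_i\le-\tfrac12 .
\end{equation}
The torque is
\begin{equation}\label{eq:tau}
\tau_i=-k_R\epsilon_i-k_\omega\omega_i .
\end{equation}

\begin{thm}\label{thm:gyro}
Suppose that $\G$ has no $\mathcal L$-triangle. Let $k_w,k_R,k_\omega>0$, $T\ge T_a>0$ and $\bar d\ge0$. Then there are $c,\lambda>0$ such that the relative protocol \eqref{eq:P}--\eqref{eq:tau} satisfies \eqref{eq:exp} for all $R(0)$, $\omega(0)$ and $\sigma\in\Sigma(\mathcal L)$. Every solution is defined for all $t\ge0$ and has finitely many jumps.
\end{thm}
\begin{proof}
See Appendix~\ref{app:yes}.
\end{proof}

\begin{rmk}
The protocol stores $O(N)$ numbers per agent. It does not use the inertias or the values of $T$, $T_a$ and $\bar d$, and the gains are unrestricted however large the delay bound is.
\end{rmk}

\subsection{Synchronization without Velocity Measurements}
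As in \cite{BBT}, suppose now that each agent measures its own attitude instead of its angular velocity. It computes $P_i=R_i(0)^\top R_i$ directly and keeps \eqref{eq:table}--\eqref{eq:flip}. Damping is supplied by the auxiliary system of \cite{Tayebi}:
\begin{equation}\label{eq:vf}
\begin{aligned}
\dot Q_i&=k_QQ_i[\tilde\epsilon_i]^\times,\qquad Q_i(0)=I_3,\\
\tau_i&=-k_R\epsilon_i-k_{\tilde Q}\tilde\epsilon_i .
\end{aligned}
\end{equation}
Here $\tilde\xi_i=(\tilde\eta_i,\tilde\epsilon_i)$ is the lift of $Q_i^\top P_i$ that starts at $1$ and flips as in \eqref{eq:flip}.

\begin{thm}\label{thm:vf}
Suppose that $\G$ has no $\mathcal L$-triangle. Let $k_w,k_R,k_Q,k_{\tilde Q}>0$, $T\ge T_a>0$ and $\bar d\ge0$. For every $\bar\omega>0$ there are $c,\lambda>0$ such that this protocol satisfies \eqref{eq:exp} for all $R(0)$, all $\|\omega(0)\|\le\bar\omega$ and all $\sigma\in\Sigma(\mathcal L)$. Every solution is defined for all $t\ge0$ and has finitely many jumps.
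\end{thm}
\begin{proof}
See Appendix~\ref{app:yes}.
\end{proof}

The protocol does not depend on $\bar\omega$, so it converges from all initial attitudes and velocities. It is absolute and free of unwinding. By Theorem~\ref{thm:main}, its graph condition cannot be weakened either.

\subsection{Measurement Noise and Corrupted Memory}
The first scheme relies on its initial memory and on exact measurements. In particular, two agents with slightly different measurements of a half-turn could select different logarithms in \eqref{eq:mean}. A common clock and known values of $T$ and $\bar d$ remove both weaknesses.

At every multiple of a period $L$, all controller variables return to their initial values. Each period has two phases, and messages emitted before the start of the current phase are discarded.

\emph{Phase 1} lasts $T_2:=(N^2+1)(T+2\bar d)$. The agents fill their tables and keep $D_i=I_3$. At its end, each $l\in\U$ saves as its \emph{report} the entries that it holds for its neighbors in $\mathcal T$. For $k\in\U\setminus\{1\}$, let
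\begin{equation}\label{eq:G}
G_k:=\begin{cases}C_{p(k)k},&\text{if $p(k)$ reports it},\\
C_{kp(k)}^\top,&\text{as reported by $k$, otherwise}.\end{cases}
\end{equation}
Let $\hat F\in SO(3)^n$ satisfy $\hat F_k=\hat F_{p(k)}G_k$. This determines $\hat F$ up to a common left factor.

\emph{Phase 2} restarts the tables, the weights and the timer that defines $t_i$, but not $P_i$. The report of $l$ now travels with the table entry $l$. At time $t_i$, agent $i$ fixes $l_i:=\min S_i$. From then on it replaces \eqref{eq:D} by
\begin{equation}\label{eq:Drob}
D_i=C_{il_i}\,\M\big(\bar w_i,(\hat F_{l_i}^\top\hat F_l)_l\big).
\end{equation}
The torque is \eqref{eq:tau} in both phases.

\begin{thm}\label{thm:robust}
Under the assumptions of Theorem~\ref{thm:gyro}, this protocol is well defined. For every sufficiently large $L$ there are $c,\lambda>0$ with the following property. Let all angular velocity errors have norm at most $\mu\le1$, and let all measurements of \eqref{eq:meas} be rotations within angle $\mu$ of the true value. Then
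\begin{equation}\label{eq:iss}
X(t)\le c\,e^{-\lambda(t-kL)}X(kL)+c\mu
\end{equation}
for all $\sigma\in\Sigma(\mathcal L)$, all integers $k\ge0$ and all $t\ge kL$, whatever the controllers stored before time $kL$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

\section{Conclusions}
Directed switching creates a topological obstruction to attitude synchronization that hybrid feedback cannot remove. With a positive delay bound, no dwell time and $T\ge3T_a$, it is present exactly when the graph has a triangle minor rooted in the set of possible roots. If every agent is a possible root, only trees escape it. In all other cases the proposed schemes synchronize exponentially from all attitudes, which answers the question raised in \cite{BBT} for this network model. Three questions remain open: the exact condition without delay or with a dwell time longer than the delay, the exact condition when $\G$ itself is directed, and whether Theorem~\ref{thm:robust} needs a common clock.

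\appendices
\section{Proof of Theorem~\ref{thm:no}}\label{app:no}
\emph{Step 1: the signals.} An \emph{ordered partition} $\gamma$ of $\{1,2,3\}$ is a list of disjoint nonempty blocks that cover this set. There are $13$ of them. Let $H_a(\gamma)$ be the union of the block containing $a$ and all earlier blocks. Time is divided into rounds. Each infinite word $\gamma_1\gamma_2\cdots$ defines a signal in which $\gamma_k$ governs round $k$ as follows, and $\Sigma_0$ is the set of these signals.

In case (A), take an $\mathcal L$-triangle and choose $r_a\in\V_a\cap\mathcal L$. A round is one slot. Links inside a part are always active. The links from $\V_b$ to $\V_a$ are active in round $k$ exactly when $b\in H_a(\gamma_k)$. If $a$ is in the first block, all links leaving $\V_a$ are active. Together with the links inside the parts, they contain a fixed spanning tree rooted at $r_a$.

In case (B), the three members $r_1,r_2,r_3$ of $\mathcal L$ cut the cycle into three paths. Let $I_{ab}\ne\emptyset$ be the interior of the path between $r_a$ and $r_b$, and choose $o_{ab}\in I_{ab}$. The agents off the cycle are reached by a permanently active forest directed away from the cycle. A round consists of two slots.
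\begin{itemize}
\item In the first slot, the links of each path that point toward $o_{ab}$ are active.
\item In the second slot, those that point away from $o_{ab}$ are active, except that the last link, into $r_a$, is active only if $b\in H_a(\gamma_k)$. The symmetric rule applies to the link into $r_b$.
\end{itemize}
No other link is active, so the links of each slot form an acyclic digraph. If $a$ is in the first block, the links of the round are rooted at $r_a$. Each window of length $4h$ contains a full round, so $\Sigma_0\subseteq\Sigma(\mathcal L)$. Put $\V_2=\{r_2\}\cup I_{23}$ and $\V_3=\{r_3\}\cup I_{31}$, and let $\V_1$ contain all other agents.

In both cases, fix $R^0\in SO(3)^N$. For $q=(q_1,q_2,q_3)\in(\mathbb S^3)^3$, start the system from
\begin{equation}\label{eq:init}
R_i(0)=\Rot(q_a)R_i^0,\qquad i\in\V_a .
\end{equation}
The \emph{record} $\mathcal H_a^k$ consists of $\Rot(q_a)$ together with the motion, received data and messages during the first $k$ rounds. These are taken for all agents of $\V_a$ in case (A), and for $r_a$ alone in case (B). We claim that
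\begin{equation}\label{eq:local}
\mathcal H_a^k\text{ is determined by }H_a(\gamma_k)\text{ and }
\big(\mathcal H_b^{k-1}\big)_{b\in H_a(\gamma_k)} .
\end{equation}

In case (A), this holds because everything received during a round was emitted before that round.

In case (B), the agents $r_1,r_2,r_3$ receive nothing in the first slot of round $k$. Their behavior in that slot is therefore determined by their previous records. The agents of $I_{ab}$ have initial attitudes determined by $\Rot(q_a)$ and $\Rot(q_b)$. They receive data from outside $I_{ab}$ only in first slots, only from $r_a$ and $r_b$, and their incoming links do not depend on the word. Their behavior up to the end of round $k$ is thus determined by $\mathcal H_a^{k-1}$ and $\mathcal H_b^{k-1}$. Finally, $r_a$ hears from them in round $k$ only if $b\in H_a(\gamma_k)$. This proves \eqref{eq:local}.

\emph{Step 2: a parity identity.} Fix a time $t^*$ and a number $m$ of rounds that end after $t^*$. For a word $\boldsymbol\gamma$ of length $m$, let $Y_a(q,\boldsymbol\gamma):=R_{r_a}(t^*)$. Fix a lift $\ell(O)$ of every rotation $O$, with nonnegative scalar part, and put
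\[
y_a(q,\boldsymbol\gamma):=q_a\,\ell\big(\Rot(q_a)^\top Y_a(q,\boldsymbol\gamma)\big).
\]
This is a lift of $Y_a$. Replacing $q_a$ by $-q_a$ leaves the motion unchanged. It therefore reverses the sign of $y_a$ and leaves the other two lifts unchanged.

Let $\{a,b,c\}=\{1,2,3\}$. Let $\Gamma_c$ be the set of the $3^m$ words in which $\{c\}$ is the last block of every letter. By \eqref{eq:local}, $y_a$ and $y_b$ do not depend on $q_c$ for these words. We may therefore define
\[
E_{ab}(q_a,q_b):=\prod_{\boldsymbol\gamma\in\Gamma_c}
\operatorname{sgn}\langle y_a(q,\boldsymbol\gamma),y_b(q,\boldsymbol\gamma)\rangle,
\]
with $\operatorname{sgn}0=0$. Since $3^m$ is odd,
\begin{equation}\label{eq:odd}
E_{ab}(-q_a,q_b)=E_{ab}(q_a,-q_b)=-E_{ab}(q_a,q_b).
\end{equation}

Call $q$ \emph{good} if $\Delta(t^*)<2\pi/3$ for every word. We show that every good $q$ satisfies
\begin{equation}\label{eq:parity}
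E_{12}(q_1,q_2)\,E_{23}(q_2,q_3)\,E_{31}(q_3,q_1)=1 .
\end{equation}

For good $q$ and any word, \eqref{eq:half} gives $|\langle y_a,y_b\rangle|>1/2$ for all $a,b$. It follows that
\begin{equation}\label{eq:triple}
\langle y_1,y_2\rangle\langle y_2,y_3\rangle\langle y_3,y_1\rangle>0 .
\end{equation}
Indeed, this product is unaffected by the signs of the $y_a$, so we may assume that $y_2$ and $y_3$ are at spherical distance less than $\pi/3$ from $y_1$. Then $\langle y_2,y_3\rangle>-1/2$, and hence $\langle y_2,y_3\rangle>1/2$.

Next, pair the ordered partitions whose last block is not $\{c\}$. If $\{c\}$ is a block, merge it with the following block. Otherwise, remove $c$ from its block and insert $\{c\}$ just before that block. This operation is an involution without fixed points, and it preserves $H_a$ and $H_b$.

For a word outside $\Gamma_c$, apply the operation to the last letter whose last block is not $\{c\}$. This pairs the words outside $\Gamma_c$. By \eqref{eq:local}, paired words give the same records to $a$ and $b$ at the end of the modified round. They also do so afterwards, because later rounds have $c\notin H_a\cup H_b$. Paired words thus give the same nonzero value of $\langle y_a,y_b\rangle$.

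Consequently, the product of $\operatorname{sgn}\langle y_a,y_b\rangle$ over \emph{all} words equals $E_{ab}(q_a,q_b)$. Multiplying the signs in \eqref{eq:triple} over all words gives \eqref{eq:parity}.

\emph{Step 3: item i).} Under a relative protocol, a common left rotation of the initial attitudes rotates the whole motion. Hence replacing every $q_a$ by $gq_a$, with $g\in\mathbb S^3$, replaces every $y_a$ by $gy_a$, and
\begin{equation}\label{eq:inv}
E_{ab}(gq_a,gq_b)=E_{ab}(q_a,q_b).
\end{equation}
Take $u\in\mathbb S^3$ with $u^2=-1$, and suppose that the four triples
\begin{equation}\label{eq:four}
(1,1,1),\quad(1,u,u),\quad(1,u,1),\quad(1,1,u)
\end{equation}
are all good. Multiply the four identities \eqref{eq:parity}. Each factor $E_{12}$ or $E_{31}$ occurs twice, so
\[
E_{23}(1,1)\,E_{23}(u,u)\,E_{23}(u,1)\,E_{23}(1,u)=1 .
\]
However, \eqref{eq:inv} and \eqref{eq:odd} give $E_{23}(u,u)=E_{23}(1,1)$ and
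\[
E_{23}(u,1)=E_{23}(-1,u)=-E_{23}(1,u).
\]
The product is therefore not positive, a contradiction.

For every $t^*$, then, one of the triples \eqref{eq:four} is not good. One of them is not good for arbitrarily large $t^*$, and its initial condition \eqref{eq:init} lies in $\mathcal B$. This holds for every $R^0$. The four maps $R^0\mapsto R(0)$ are translations of $SO(3)^N$, so four translates of $\mathcal B$ cover that group. Item i) follows.

\emph{Step 4: item ii).} Take $R_i^0=I_3$ for all $i$, and let $\rho$ be as in Definition~\ref{def:sync}. Call two quaternions \emph{close} if their spherical distance is at most $\min\{\rho/2,\pi/8\}$.

If $q_2$ and $q_3$ are close, then $E_{23}(q_2,q_3)=1$. To see this, evaluate it with $q_1=q_2$. Then $\Delta(0)\le\rho$, so each $y_a$ lies within spherical distance $\pi/8$ of $q_a$. Hence $y_2$ and $y_3$ are within $3\pi/8$ of each other, and $\langle y_2,y_3\rangle>0$.

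Choose $1=g_0,g_1,\dots,g_K=-1$, independently of $t^*$, with consecutive terms close. Suppose that the triples $(1,g_k,g_k)$ and $(1,g_{k+1},g_k)$ are good for all $k<K$. Then \eqref{eq:parity} gives
\[
E_{12}(1,g_k)=E_{31}(g_k,1)=E_{12}(1,g_{k+1})\ne0 .
\]
Hence $E_{12}(1,1)=E_{12}(1,-1)\ne0$, which contradicts \eqref{eq:odd}. One of these finitely many triples is therefore not good for arbitrarily large $t^*$, and $\mathcal B\neq\emptyset$.

\emph{Step 5: item iii).} Let $R(0)\in\mathcal B$, with times $t_k$ and signals $\sigma_k$. The hypothesis gives $\varrho\ge\delta$ on $[0,t_k]$ under $\sigma_k$. Since the alphabet is finite, a diagonal argument yields an infinite word each of whose prefixes is shared by infinitely many $\sigma_k$. By causality, $\varrho(t)\ge\delta$ for all $t$ under the signal of this word. \hfill$\square$

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
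We use induction on the number of agents. If $|\mathcal L|\le2$, take $\U=\mathcal L$ with its unique tree. Otherwise let $a,b,c\in\mathcal L$ be distinct.

Suppose that $\G$ has no cut vertex. By Menger's theorem there are paths from $a$ to $b$ and from $a$ to $c$ that share only $a$. Delete $a$ from both. Since $\G-a$ is connected, the two remaining paths can be enlarged to a partition of $\V\setminus\{a\}$ into two connected sets, and these sets are joined by an edge. Both are adjacent to $a$. Together with $\{a\}$ they form an $\mathcal L$-triangle, which is excluded.

So $\G$ has a cut vertex $v$. Write $\V=\V'\cup\V''$, where $\V'$ and $\V''$ are connected proper subsets, $\V'\cap\V''=\{v\}$, and no edge joins $\V'\setminus\{v\}$ to $\V''\setminus\{v\}$. We use two observations, which also hold with $\V'$ and $\V''$ exchanged.
\begin{itemize}
\item If $S$ is connected, then $S\cap\V'$ is empty or connected. If $S$ meets both $\V'$ and $\V''$, it contains $v$.
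\item A partition of $\V'$ into three connected, pairwise adjacent sets extends to such a partition of $\V$, by adding $\V''$ to the part that contains $v$.
\end{itemize}

If $\mathcal L\subseteq\V'$, the graph induced on $\V'$ has no $\mathcal L$-triangle by the second observation. The tree given by induction serves for $\G$ by the first. The case $\mathcal L\subseteq\V''$ is symmetric.

Otherwise $\mathcal L$ meets both $\V'\setminus\{v\}$ and $\V''\setminus\{v\}$. Put $\mathcal L'=(\mathcal L\cap\V')\cup\{v\}$. An $\mathcal L'$-triangle of $\V'$ would extend to an $\mathcal L$-triangle of $\G$, because the part containing $v$ acquires a member of $\mathcal L$. The same holds for $\V''$. Induction gives two trees whose only common vertex is $v$. Their union is a tree, and it has the required property by the first observation. \hfill$\square$

\section{Two Auxiliary Estimates}\label{app:aux}
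The first lemma is the classical consensus estimate \cite{Moreau,BHOT}, supplemented by a lower bound on the limit.

\begin{lem}\label{lem:cons}
Let $T_1:=N^2(T+\bar d)+\bar d$. There are $C,\lambda_0,\kappa>0$ such that, for every $\sigma\in\Sigma(\mathcal L)$, the weights \eqref{eq:w} are nonnegative and satisfy
\[
\|w_i(t)-w^*\|_1\le Ce^{-\lambda_0t},\qquad\|w^*\|_1\ge\kappa
\]
for some $w^*$. Moreover, for some $r\in\mathcal L$, the $r$th entry of $w_i(T_1)$ is positive for all $i$.
\end{lem}
\begin{proof}
Let $(x_i)$ be a scalar solution of \eqref{eq:w} that is nonnegative on $[t_0-\bar d,t_0]$, where $t_0\ge0$. Put $z_i(t)=e^{k_wN(t-t_0)}x_i(t)$. The linear equation for $z$ has nonnegative coefficients. Hence $z$ stays nonnegative, and for $t\ge t_0$,
\begin{equation}\label{eq:z}
\dot z_i(t)\ge k_w\sum_{j\in\mathcal N_i(t)}z_j(s_{ij}(t))\ge0 .
\end{equation}

Starting at $t_0$, take $N^2$ consecutive intervals of length $\bar d+T$. The last $T$ time units of each have a root in $\mathcal L$. Some $r$, depending only on $\sigma$ and $t_0$, is a root for at least $N$ of them. Let $\theta=\min\{1,k_wT_a\}$.

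Suppose that $z_j\ge\beta$ on a proper subset of $\V$ containing $r$ at the start of one of these $N$ intervals. Some link leaving that subset is active for a time $T_a$ in the last $T$ units. By \eqref{eq:z}, its receiver has $z_i\ge\theta\beta$ at the end of the interval. Repeating this argument gives, with $\kappa=\theta^Ne^{-k_wNT_1}$,
\begin{equation}\label{eq:infl}
x_i(t)\ge\kappa x_r(t_0),\qquad i\in\V,\quad t-t_0\in[T_1-\bar d,T_1].
\end{equation}

For an arbitrary scalar solution, let $\underline x(t)$ and $\overline x(t)$ be its minimum and maximum over all agents and over $[t-\bar d,t]$. Constants are solutions, so the above applies to $x-\underline x(t_0)$ and $\overline x(t_0)-x$. Thus $\underline x$ is nondecreasing and $\overline x$ is nonincreasing. Adding the two instances of \eqref{eq:infl} gives
\[
(\overline x-\underline x)(t_0+T_1)\le(1-\kappa)(\overline x-\underline x)(t_0).
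\]
This proves exponential convergence. Finally, apply \eqref{eq:infl} with $t_0=0$ to the $r$th entries of the weights. Since $r\in\U$, we have $x_r(0)=1$, so these entries are at least $\kappa$ from time $T_1$ on.
\end{proof}

The second lemma concerns a single body, so we drop the index $i$.

\begin{lem}\label{lem:track}
Let $D(0)=I_3$, let $D$ be continuous apart from at most one jump, and let $\vartheta(D(t),D^*)\le ae^{-\lambda_0t}$ for a constant $D^*$. Put $b=a+\|\omega(0)\|$. Consider either of the following controllers.
\begin{enumerate}[I)]
\item Equations \eqref{eq:P}, \eqref{eq:flip} and \eqref{eq:tau}, with $\omega$ replaced by a measurement $\omega+\nu$, where $\|\nu(t)\|\le\mu\le1$.
\item The controller \eqref{eq:vf}, with $\nu=0$ and $\mu=0$.
\end{enumerate}
Then the solution exists for all $t\ge0$, and
\[
\vartheta(P(t),D^*)+\|\omega(t)\|\le C\big(be^{-\lambda t}+\mu\big).
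\]
The constants $C,\lambda>0$ depend only on $J$, the gains and $\lambda_0$, and in case II on an upper bound for $b$. If $\mu=0$, there are finitely many flips.
\end{lem}
\begin{proof}
Below, $C$ denotes constants with the stated dependence. In case I, set $\tilde\xi\equiv1$. Define
\[
\chi^2:=\sin^2\tfrac12\vartheta(P,D^*)+\|\omega\|^2+\|\tilde\epsilon\|^2 .
\]

\emph{The initial interval.} In case I,
\[
\tfrac{d}{dt}\tfrac12\omega^\top J\omega\le(k_R+k_\omega)\|\omega\|-k_\omega\|\omega\|^2 .
\]
Hence $\|\omega(t)\|\le C(1+be^{-\lambda_1t})$ for some $\lambda_1\in(0,\lambda_0]$. In case II the torque is bounded, so $\|\omega(t)\|\le C(1+t)$, and we put $\lambda_1=\lambda_0$.

Between two flips, the scalar part of a lift falls from at least $1/2$ to at most $-1/2$. The lifted rotations are piecewise uniformly continuous on bounded intervals, so flips cannot accumulate. The solution therefore exists for all $t\ge0$.

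Let $t_0$ be the least $t\ge0$ with $be^{-\lambda_1t}\le1/2$. In case II, $t_0\le C$. We have
\begin{equation}\label{eq:early}
\chi(t)\le Cbe^{-\lambda_1t},\qquad 0\le t\le t_0 .
\end{equation}
If $t_0=0$, this follows from $\chi(0)\le b$. If $t_0>0$, it follows from the bounds on $\omega$ and from $1\le2be^{-\lambda_1t}$ on $[0,t_0]$.

\emph{The energy.} For $t\ge t_0$ we have $\vartheta(D,D^*)\le1/2$. Let $\xi^*=(\eta^*,\epsilon^*)$ be the lift of $D^{*\top}P$ nearest to $\xi$. Then $\|\xi-\xi^*\|\le1/4$, $\|\epsilon^*\|=\sin\frac12\vartheta(P,D^*)$, and
\[
v:=\|\xi-\xi^*\|+\|\nu\|\le be^{-\lambda_1t}+\mu .
\]
The nearest-lift rule leaves $\xi^*$ unchanged at the jump of $D$. So $\xi^*$ flips together with $\xi$, and otherwise obeys \eqref{eq:quat} with input $\omega+\nu$. It flows with $\eta^*\ge-3/4$ and flips with $\eta^*\le-1/4$. In case II, $\tilde\xi$ obeys \eqref{eq:quat} with input $\omega-k_Q\tilde\epsilon$, because $Q^\top P$ fixes $\tilde\epsilon$.

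Consider
\[
V=2k_R(1-\eta^*)+2k_{\tilde Q}(1-\tilde\eta)+\tfrac12\omega^\top J\omega,
\]
where the middle term is absent in case I. A unit quaternion with $\eta\ge-3/4$ satisfies $\frac12\|\epsilon\|^2\le1-\eta\le4\|\epsilon\|^2$. Thus, during flows, $V$ lies between two positive multiples of $\chi^2$. A flip of $\xi$ lowers $V$ by at least $k_R$, and a flip of $\tilde\xi$ lowers it by at least $2k_{\tilde Q}$. Along flows,
\begin{align*}
\dot V&\le-k_\omega\|\omega\|^2+Cv\chi&&\text{in case I},\\
\dot V&\le-k_Qk_{\tilde Q}\|\tilde\epsilon\|^2+k_Rv\|\omega\|&&\text{in case II}.
\end{align*}
In case II this gives $\dot V\le Cv\sqrt V$ with $\int_{t_0}^\infty v\,dt\le C$. Hence $\|\omega\|\le C$ on $[t_0,\infty)$ in both cases.

\emph{The cross terms.} Let $A=\epsilon^{*\top}J\omega$ and $B=-\tilde\epsilon^\top J\omega$. From \eqref{eq:quat}, \eqref{eq:dyn} and Young's inequality,
\[
\dot A\le-\tfrac{k_R}2\|\epsilon^*\|^2+C\big(\|\omega\|^2+\|\tilde\epsilon\|^2\big)+Cv\chi .
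\]
In case II, the bound on $\omega$ gives $\|\dot{\tilde\epsilon}-\frac12\omega\|\le C\|\tilde\epsilon\|$ and $\|J\dot\omega\|\le C(\chi+v)$. Therefore
\[
\dot B\le-\tfrac12\omega^\top J\omega+C\|\tilde\epsilon\|\chi+Cv\chi .
\]

Put $W=V+\alpha A$ in case I and $W=V+\alpha^2B+\alpha^3A$ in case II. In the latter case, use
\[
C\alpha^2\|\tilde\epsilon\|\chi\le\tfrac12k_Qk_{\tilde Q}\|\tilde\epsilon\|^2+C'\alpha^4\chi^2 .
\]
For small enough $\alpha>0$, the function $W$ lies between two positive multiples of $\chi^2$ during flows, and $\dot W\le-c_1\chi^2+Cv\chi$ with $c_1>0$. It also decreases at flips, since $A$ and $B$ are bounded. Hence $\dot W\le-2\lambda W+Cv^2$ for some $\lambda\in(0,\lambda_1)$. Integrating from $t_0$ and using \eqref{eq:early} gives
\[
\chi(t)\le C\big(be^{-\lambda t}+\mu\big),\qquad t\ge0 .
\]
Since $\vartheta\le\pi\sin(\vartheta/2)$, the estimate follows. If $\mu=0$, then $V\to0$, so $\eta$ and $\tilde\eta$ tend to $1$ and the flips stop.
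\end{proof}

\section{Proof of Theorems~\ref{thm:gyro} and~\ref{thm:vf}}\label{app:yes}
Let $K_i(t)$ consist of $i$ and of all agents from which a chain of successive transmissions has reached $i$ by time $t$. For $t<0$, set $K_i(t)=\{i\}$. Such a chain is a walk in $\G$ that ends at $i$, and all its vertices belong to $K_i(t)$. Hence $K_i(t)$ is connected. The update rule gives $S_i(t)=K_i(t)\cap\U$, so $S_i(t)$ is empty or connected in $\mathcal T$ by Lemma~\ref{lem:tree}.

The vector $w_i(t)$ is supported in $S_i(t)$. To see this, fix $l\in\U$. Let $f(t)$ be the supremum of the $l$th entry of $w_i(s)$ over all $i$ and $s\le t$ with $l\notin K_i(s)$. Each such entry starts at zero, and it has only been fed by entries of the same kind. Thus $f(t)\le k_wN\int_0^tf$, and $f=0$ by Gronwall's inequality.

Let $F_l=R_l(0)$ for $l\in\U$. By \eqref{eq:z}, $w_i(t)\ne0$ for all $t\ge t_i$. By Lemma~\ref{lem:mean}~ii), the missing table entries do not affect \eqref{eq:D}. Lemma~\ref{lem:mean}~i) then gives
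\begin{equation}\label{eq:common}
R_i(0)D_i(t)=\M(\bar w_i(t),F),\qquad t\ge t_i .
\end{equation}
In particular, $D_i$ is continuous on $[t_i,\infty)$, even when the table grows. Also $D_i(0)=I_3$.

Take $w^*$ from Lemma~\ref{lem:cons}, and put $\bar w^*=w^*/\|w^*\|_1$ and $R^*=\M(\bar w^*,F)$. That lemma bounds $t_i$ independently of the signal. It also gives
\[
\|\bar w_i(t)-\bar w^*\|_1\le\frac2\kappa\|w_i(t)-w^*\|_1\le Ce^{-\lambda_0t},\qquad t\ge t_i .
\]
By Lemma~\ref{lem:mean}~ii) and iii), $\vartheta(R_i(0),R^*)\le(2n+1)\Delta(0)$. Use this bound for $t<t_i$, and use \eqref{eq:common} with Lemma~\ref{lem:mean}~iii) for $t\ge t_i$. We obtain
\begin{equation}\label{eq:ref}
\vartheta\big(D_i(t),R_i(0)^\top R^*\big)\le C\Delta(0)e^{-\lambda_0t},\qquad t\ge0,
\end{equation}
where $C$ is independent of the signal and the initial condition.

Apply Lemma~\ref{lem:track} to each agent with $D^*=R_i(0)^\top R^*$, $a=C\Delta(0)\le C\pi$ and $\mu=0$. Since $\vartheta(P_i,D^*)=\vartheta(R_i,R^*)$, cases I and II give \eqref{eq:exp} for Theorems~\ref{thm:gyro} and~\ref{thm:vf}, respectively. Each agent has at most $n$ table updates, one jump at $t_i$, and finitely many flips. \hfill$\square$

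\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}
Shift time so that a period starts at $0$. By causality, we may analyze this period as if no later restart occurred. The constants below are independent of $L$, $\mu$, the signal and the initial condition. Messages are discarded only during the first $\bar d$ time units of a phase. Hence Lemma~\ref{lem:cons} and the arguments of Appendix~\ref{app:yes} apply to each phase, with $T+\bar d$ in place of $T$. The corresponding value of $T_1$ is less than $T_2$.

\emph{The protocol is well defined.} By Lemma~\ref{lem:cons} and the support property in Appendix~\ref{app:yes}, some $r\in\mathcal L$ belongs to every table at the end of Phase~1. Consider an edge $\{l,l'\}$ of $\mathcal T$, where $l'$ is the endpoint nearer to $r$. The set $S_l$ is connected in $\mathcal T$ and contains $l$ and $r$, so it contains $l'$. At least one endpoint therefore reports each edge, and \eqref{eq:G} makes sense.

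In Phase~2, agent $i$ holds the reports of all members of $S_i$, so it knows $G_k$ for every edge of $\mathcal T$ inside $S_i$. Since $S_i$ is connected, it knows $\hat F_{l_i}^\top\hat F_l$ for all $l\in S_i$. By Lemma~\ref{lem:mean}~ii), it can evaluate \eqref{eq:Drob}. All agents use the same rotations $G_k$, and hence the same logarithms.

\emph{The estimate.} Integrating the velocity error gives
\begin{equation}\label{eq:drift}
\vartheta\big(P_i(t),R_i(0)^\top R_i(t)\big)\le\mu t .
\end{equation}
An agent creates each table entry only once per phase, so an entry results from at most $N$ applications of \eqref{eq:table}. An entry $C_{il}$ created by time $t$ is thus within $N(1+2t)\mu$ of $R_i(0)^\top R_l(0)$.

The reports and the entries $C_{il_i}$ are created within a bounded time. Normalize $\hat F_1=R_1(0)$ and put $Z_i:=C_{il_i}\hat F_{l_i}^\top$. Then
\[
\vartheta(\hat F_l,R_l(0))\le C\mu,\qquad
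\vartheta(Z_i,R_i(0)^\top)\le C\mu .
\]
From time $t_i$ on, $D_i=Z_i\M(\bar w_i,\hat F)$. Let $\hat R=\M(\bar w^*,\hat F)$. The argument for \eqref{eq:ref} now gives
\[
\vartheta(D_i(t),Z_i\hat R)\le C\big(\Delta(0)+\mu\big)e^{-\lambda_0t},\qquad t\ge0 .
\]

Case I of Lemma~\ref{lem:track}, together with \eqref{eq:drift}, bounds $\vartheta(R_i(t),\hat R)+\|\omega_i(t)\|$ for each $i$. Summing these bounds, we obtain constants $C_0,\lambda'>0$ with
\[
X(t)\le C_0e^{-\lambda't}X(0)+C_0(1+t)\mu,\qquad0\le t\le L .
\]
Choose $L>T_2$ so large that $C_0e^{-\lambda'L}\le1/2$. Then, in every period,
\[
X((k+1)L)\le\tfrac12X(kL)+C_0(1+L)\mu .
\]
Iterating this inequality, and using the preceding one within each period, gives \eqref{eq:iss} with $\lambda=(\ln2)/L$. No variable stored before a restart is used after it. \hfill$\square$

\end{document}
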